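# WHEN IS AN APPROXIMATE DEPENDENCY GRAPH CLOSE TO AN EXACT ONE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence counts for heavy-tailed residual fields assume a dependency graph: sets of entries with no edge between them are independent. The resulting guarantees extend to laws that are close in total variation to a law with this property. We ask whether such a nearby law exists when each required independence holds only up to total variation $\epsilon$. For a coordinate graph $G$ repeated over $n$ observations, we determine the worst possible distance over all $n$, up to absolute constants, for every $G$. If $G$ has no induced four-vertex path or cycle, the distance has order $\min\{1,h\epsilon\}$, where $h$ is a nesting depth of $G$. Otherwise it equals one for every $\epsilon>0$, already for i.i.d. binary fields. On the five-vertex path, growing alphabets give a counterexample with a single observation. The upper bound rests on a dimension-free inequality: a law that is $\epsilon$-independent across every bipartition of its coordinates is within $O(\epsilon)$ of a product law.

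## 1 INTRODUCTION

A residual field records $m$ losses for each of $n$ observations. Anonymous (2027), henceforth the source paper, converts a dependency graph on these $nm$ entries into an evidence count and proves risk bounds under a finite $q$-th moment. The graph is *valid* when any two disjoint vertex sets with no edge between them carry independent losses.

Exact independence is seldom available. Appendix D.1 of the source paper therefore offers two relaxations. The first asks each color class to be close to the product of its marginals, and adds the errors over classes and candidates. The second asks the whole law to be close to an exactly valid law, and pays that distance once. It leaves open when such a reference law exists.

The direct relaxation of validity is to let each of its independence statements fail by at most $\epsilon$. This leads to our question:

> *For which graphs is an approximately valid residual field close to an exactly valid one?*

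A bound that grows with the number of observations would be of little use, so we ask for uniformity in $n$.

**Contributions.**

1. **Dimension-free stability.** A law that is $\epsilon$-independent across every bipartition is within $C_0\epsilon$ of a product law, where $C_0$ is absolute. On graphs with no induced four-vertex path $P_4$ or cycle $C_4$, this gives distance $O(h\epsilon)$ at depth $h$. The block families of the source paper have $h=1$.
2. **Matching lower bounds for every coordinate graph.** The factor $h$ is necessary. If $G$ has an induced $P_4$ or $C_4$, there are i.i.d. binary fields whose independence errors tend to zero while their distance from all valid laws tends to one. An induced $P_5$ gives a constant distance even at $n=1$, with growing alphabets.
3. **A risk bound under approximate validity.** On the stable graphs, the evidence count of the source paper survives, for finitely many candidates with bounded raw $q$-th moments and a jointly approximately valid law. At bounded depth, the added risk $O(\epsilon^{(q-1)/q})$ and the added failure probability $O(\epsilon)$ both have optimal order.

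## 2 RELATED WORK AND POSITIONING

**Stability of product structure.** For $B$ coordinates, splitting off one at a time gives distance $(B-1)\epsilon$. The closest dimension-free result we know is the product test of Harrow and Montanaro (2013). Applied to the unit vector $\sqrt P$, it gives squared Hellinger distance $O(\epsilon)$, hence total variation $O(\sqrt\epsilon)$. Theorem 1 improves this to the optimal order $\epsilon$. Austin (2018) and Arnese and Lacker (2026) study other forms of approximate independence, through mixtures of products and typical marginals.

**Testing additivity.** Our main lemma uses a four-point test from the direct-sum literature, where closeness is measured in Hamming distance (Dinur and Golubev, 2019; Westover et al., 2025). We need a real-valued $L^1$ version. Its proof borrows the level-one reasoning of Friedgut et al. (2002), and the idea of Hoffmann-Jørgensen (1974) that two independent halves are rarely both large.

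**Graph structure.** Graphs with no induced $P_4$ or $C_4$ are called *trivially perfect* (Wolk, 1965; Golumbic, 1978). They are the graphs whose marginal independence model is also a directed acyclic model (Pearl and Wermuth, 1994). That exact equivalence suggests the layered construction in Theorem 2. The repair of one four-vertex path in Proposition 1 is essentially the two-party no-signaling argument of Holenstein (2009).

**Positioning.** Our results identify how far the whole-law hypothesis of the source paper can be weakened. Table 1 collects them.

Table 1: Worst distance to a valid law when each independence error is at most $\epsilon\le1$.

| Coordinate graph | One observation | Supremum over $n$ |
|---|---|---|
| Disjoint cliques | $O(\epsilon)$ | $\Theta(\epsilon)$ |
| Trivially perfect, depth $h$ | $O(h\epsilon)$ | $\Theta(\min\{1,h\epsilon\})$ |
| $P_4$ or $C_4$ | at most $5\epsilon$ | $1$ |
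| Contains an induced $P_5$ | at least $1/5$ | $1$ |

## 3 RESIDUAL FIELDS, DEFECTS, AND GRAPH DEPTH

### 3.1 Approximate validity

Let $H$ be a finite graph on $V$, and let $P$ be the law of nonnegative losses $(X_v)_{v\in V}$. Each $X_v$ may also be a finite vector of losses. Write $P_A$ for the marginal on $A$. Two sets are *separated* if they are disjoint and no edge joins them.

**Definition 1 (Defect and distance).** Set
$$
\operatorname{def}_H(P)=\max_{A,B\text{ separated}}d_{\rm TV}(P_{A\cup B},P_A\otimes P_B).
$$
A law is *valid* if its defect is zero, and
$$
\operatorname{dist}_H(P)=\inf_{Q\text{ valid}}d_{\rm TV}(P,Q).
$$

For the losses of one fixed parameter, validity is Definition 1 of the source paper. The triangle inequality gives $\operatorname{def}_H\le3\operatorname{dist}_H$. We study the converse.

For a coordinate graph $G$ on $[m]$, let $nG$ be the graph on $[n]\times[m]$ made of $n$ disjoint copies of $G$. Define
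$$
\rho_G(\epsilon)=\sup_{n\ge1}\ \sup\{\operatorname{dist}_{nG}(P):\operatorname{def}_{nG}(P)\le\epsilon\}.
$$

### 3.2 Nesting depth

A vertex is *universal* in a set if it belongs to the set and is adjacent to all its other vertices. In a trivially perfect graph, every nonempty connected induced subgraph has a universal vertex (Wolk, 1965).

**Definition 2 (Depth).** Let $H$ be trivially perfect and put $V_0=V$. Obtain $V_{j+1}$ from $V_j$ by deleting all universal vertices of each component of $H[V_j]$. The depth $h(H)$ is the first $j$ with $V_j=\varnothing$.

Disjoint unions of cliques have depth one, and $h(nG)=h(G)$.

## 4 STABILITY AND RISK GUARANTEES

**Theorem 1 (Dimension-free stability of independence).** *There is an absolute constant $C_0$ with the following property. Let $P$ be a law on a finite product of standard Borel spaces, and suppose that*
$$
d_{\rm TV}(P,P_A\otimes P_{A^c})\le\epsilon\qquad\text{for every set }A\text{ of coordinates}.
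$$
*Then some product law $\mu$ satisfies $d_{\rm TV}(P,\mu)\le C_0\epsilon$.*

The proof linearizes around a nearly optimal product law and applies an $L^1$ inequality for almost additive functions; see Appendices A and B.

In general, $\mu$ cannot be the product of the marginals of $P$. If all coordinates equal one Bernoulli$(p)$ variable, every bipartition has error at most $2p$. For fixed $p\in(0,1)$, the distance to the product of the marginals tends to one as the dimension grows. A small defect therefore does not imply the class-local hypothesis of the source paper.

### 4.1 Nested blocks

**Theorem 2 (Stability at depth $h$).** *Let $H$ be trivially perfect. For every $P$ there is a valid law $Q$ with*
$$
d_{\rm TV}(P,Q)\le2C_0\,h(H)\operatorname{def}_H(P).
$$

The proof applies Theorem 1 to the components of each $H[V_j]$ and joins the resulting laws through their conditional distributions; see Appendix B.2.

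### 4.2 Finite model selection

Fix $q\in(1,2]$ and $a_q=(q-1)/q$. Let $V=[n]\times[m]$ and $|\Theta|=M$, and let $X_v=(X_v(\theta))_{\theta\in\Theta}$. The risk is $R(\theta)=(nm)^{-1}\sum_v\mathbb EX_v(\theta)$. For a proper coloring with classes $D_1,\dots,D_L$ of sizes $N_\ell$, the source paper defines
$$
N_{{\rm eff},q}=\Big(nm\Big/\sum_\ell N_\ell^{1/q}\Big)^{1/a_q}.
$$
For $0<\delta<1/2$, put $\Lambda=\log(2LM/\delta)$ and $\tau_\ell=(N_\ell/\Lambda)^{1/q}$. Let $\widehat\theta$ minimize
$$
\widehat R(\theta)=\frac1{nm}\sum_\ell\sum_{v\in D_\ell}\min\{X_v(\theta),\tau_\ell\}.
$$

**Corollary 1 (Evidence count under approximate validity).** *Let $H$ be trivially perfect. Assume that $\mathbb EX_v(\theta)^q\le1$ for all $v,\theta$, and that the law of the vectors $X_v$ has defect at most $\epsilon$. Put $\eta=2C_0h(H)\epsilon$. With probability at least $1-\delta-\eta$,*
$$
R(\widehat\theta)-\min_\theta R(\theta)\le12\Big(\frac{\Lambda}{N_{{\rm eff},q}}\Big)^{a_q}+18\,\eta^{a_q}.
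$$

The price $\eta$ involves no sum over candidates or color classes. Unlike the whole-law transfer of the source paper, the corollary assumes no moment bound for the reference law.

## 5 WHEN DOES STABILITY FAIL? LOWER BOUNDS AND A DICHOTOMY

We now show that Theorem 2 covers every coordinate graph that is stable uniformly in $n$, and that its dependence on depth is sharp. The proofs are in Appendix C.

**Theorem 3 (Four-coordinate obstruction).** *Suppose $G$ has an induced $P_4$ or $C_4$. For every $n\ge1$ and $\gamma\in(0,1]$, there is a law $P$ of $n$ i.i.d. binary observations with*
$$
\operatorname{def}_{nG}(P)\le\gamma\sqrt{n/2},
\qquad
\operatorname{dist}_{nG}(P)\ge1-e^{-n\gamma/32}.
$$

Each observation contains four bits whose parity constraint fails with probability $\gamma$. A proper subset of the bits sees this failure at Kullback–Leibler scale $\gamma^2$. Restoring exact independence costs squared Hellinger distance of order at least $\gamma$.

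**Theorem 4 (Depth lower bound).** *Let $G$ be trivially perfect with depth $h$. For every $\epsilon>0$, there is a binary law $P$ with*
$$
\operatorname{def}_{2G}(P)\le\epsilon,
\qquad
\operatorname{dist}_{2G}(P)\ge\min\{h\epsilon/8,\ 1/64\}.
$$

Combining Theorems 2 and 4 with Theorem 3 at $\gamma=n^{-3/4}$ gives the classification.

**Corollary 2 (Dichotomy).** *For every coordinate graph $G$ and every $\epsilon>0$,*
$$
\begin{aligned}
\rho_G(\epsilon)&\asymp\min\{1,h(G)\epsilon\}&&\text{if }G\text{ has no induced }P_4\text{ or }C_4,\\
\rho_G(\epsilon)&=1&&\text{otherwise}.
\end{aligned}
$$
*The implied constants are absolute.*

Theorem 3 needs many observations. One more coordinate allows a counterexample on a fixed graph.

**Theorem 5 (Single-observation obstruction).** *Suppose $H$ has an induced $P_5$. For every prime $k$, there is a law $P$, with at most $k^2$ values per vertex, such that*
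$$
\operatorname{def}_H(P)\le\frac1k,
\qquad
\operatorname{dist}_H(P)\ge\frac15\Big(1-\frac1k\Big).
$$

Thus five variables can satisfy the definition of $1$-dependence to any accuracy and still be a fixed distance from every $1$-dependent sequence. Shortest paths are induced, so the theorem applies whenever two vertices are at graph distance four. This includes all sufficiently large pixel grids with a fixed interaction radius of at least one.

**Proposition 1 (Five vertices are necessary).** *If $H$ has at most four vertices, then $\operatorname{dist}_H\le5\operatorname{def}_H$.*

Finally, both prices in Corollary 1 have the right order at bounded depth.

**Proposition 2 (Unavoidable statistical prices).** *Fix any graph on $[n]\times[m]$, any $\epsilon\in(0,1]$, and any rule for selecting between two candidates. Among laws satisfying the moment and defect assumptions of Corollary 1:*

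1. *there is one under which the excess risk is at least $(\epsilon/3)^{a_q}$ with probability at least $1/3$;*
2. *there is one under which the excess risk is at least $2/3$ with probability at least $\epsilon/6$.*

## 6 ASSUMPTIONS AND SCOPE

The defect concerns sets of arbitrary size, and small pairwise correlations do not bound it. Corollary 1 imposes it jointly over candidates and uses raw moments, whereas the main theorem of the source paper uses validity for each parameter and centered moments. Our value of $C_0$ is large and has not been optimized.

Theorems 3 and 5 rule out transfer through a nearby valid law. They do not rule out risk bounds proved by other means. Corollary 2 classifies stability uniformly in $n$; we do not classify all graphs that are stable at $n=1$.

## 7 CONCLUSION

Approximate validity forces closeness to exact validity, uniformly in the sample size, precisely when the coordinate graph consists of nested blocks. The price is then linear in the defect and in the nesting depth. For every other coordinate graph, the existence of a nearby valid law is a strictly stronger assumption.

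## REFERENCES

Anonymous. The statistical value of resolution in heavy-tailed dependent residual fields. Submission to ICLR, 2027.

M. Arnese and D. Lacker. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460, 2026.

T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.

I. Dinur and K. Golubev. Direct sum testing: The general case. In *APPROX/RANDOM*, 2019.

E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.

M. C. Golumbic. Trivially perfect graphs. *Discrete Mathematics*, 1978.

A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *Journal of the ACM*, 2013.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 1974.

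T. Holenstein. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing*, 2009.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Pearl and N. Wermuth. When can association graphs admit a causal interpretation? In *Selecting Models from Data*, Springer, 1994.

A. Westover, E. Yu, and K. Zheng. New direct sum tests. In *ITCS*, 2025.

E. S. Wolk. A note on "The comparability graph of a tree". *Proceedings of the American Mathematical Society*, 1965.

## A AN $L^1$ LEMMA FOR ALMOST ADDITIVE FUNCTIONS

Let $\mu$ be a product law with full support on a finite product set. Draw $X,Y$ independently from $\mu$, and independently draw a uniformly random set $A$ of coordinates. Put $X'=(X_A,Y_{A^c})$ and $Y'=(Y_A,X_{A^c})$. These are again independent with law $\mu$. For a real function $f$, set
$$
\Delta=f(X)+f(Y)-f(X')-f(Y'),\qquad D(f)=\mathbb E|\Delta|.
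$$
A function is *additive* if it has the form $\sum_i\ell_i(x_i)$.

**Lemma 1.** *Every $f$ is within $2^{35}D(f)$ of an additive function in $L^1(\mu)$.*

*Proof.* We use the noise operator
$$
Tg(x)=\mathbb E[g(X')\mid X=x]=\mathbb E[g(Y')\mid X=x].
$$
It is self-adjoint, contracts every $L^p$ norm, and multiplies the degree-$j$ part of the orthogonal Hoeffding decomposition by $2^{-j}$ (O'Donnell, 2014, Chapter 8).

Subtracting an additive function does not change $\Delta$. We may therefore assume that zero is a best additive approximation to $f$. Write $\eta=\mathbb E|f|$ and $D=D(f)$, and assume $\eta>0$. By $L^1$–$L^\infty$ duality, there is a function $g$ with
$$
|g|\le1,\qquad \mathbb E[g\mid X_i]=0\ \text{ for all }i,\qquad\mathbb E[fg]=\eta.
$$
In particular, $g=\operatorname{sign}f$ wherever $f\ne0$. It follows that
$$
\mu(f>0\mid X_i)\le\tfrac12,\qquad\mu(f<0\mid X_i)\le\tfrac12. \tag{1}
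$$

**Step 1: high level sets.** Let $t\ge100\eta$, $S=\{f>t\}$ and $p=\mu(S)\le1/100$. The degree-one part of $\mathbf 1_S$ is $L=\sum_iL_i$, where $L_i=\mu(S\mid X_i)-p$. The $L_i$ are independent and centered, and $|L_i|\le1/2$ by (1).

Put $W=\mathbb EL^2=\mathbb E[\mathbf 1_SL]\le p$. Then
$$
\mathbb EL^4\le W/4+3W^2\le0.28\,W.
$$
Hölder's inequality gives $W^4\le p^3\,\mathbb EL^4$. Since $0.28<8/27$, we obtain $W\le2p/3$. Hence
$$
\Pr(X\in S,X'\in S)=\langle\mathbf 1_S,T\mathbf 1_S\rangle
\le p^2+\frac W2+\frac{p-W}4\le p^2+\frac{5p}{12}.
$$
The same bound holds with $Y'$ in place of $X'$, so
$$
\Pr(X\in S,\ X'\notin S,\ Y'\notin S)\ge\frac p6-2p^2\ge\frac p7. \tag{2}
$$

**Step 2: uniform integrability.** Let $\tau\ge100\eta$. Integrating (2) over $t\ge\tau$ gives
$$
\tfrac17\,\mathbb E(f-\tau)_+\le\mathbb E\big(f(X)-\max\{\tau,f(X'),f(Y')\}\big)_+ .
$$
We have the identity
$$
f(X)-\max\{f(X'),f(Y')\}=\Delta-f(Y)+\min\{f(X'),f(Y')\}.
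$$
The last expectation is therefore at most
$$
\mathbb E\Big[\mathbf 1_{\{f(X)>\tau\}}\Big(|\Delta|+|f(Y)|+\sqrt{|f(X')f(Y')|}\Big)\Big]
\le D+\frac{\eta^2}\tau+\eta\sqrt{\frac\eta\tau}.
$$
Here we used Markov's inequality, the independence of $X$ and $Y$, and Cauchy–Schwarz with $\mathbb E|f(X')f(Y')|=\eta^2$. The same argument applies to $-f$, and so
$$
\mathbb E(|f|-\tau)_+\le14D+28\eta\sqrt{\eta/\tau}.
$$
If $\mu(E)\le u$ with $0<u\le1$, the choice $\tau=100\eta u^{-2/3}$ yields
$$
\mathbb E[|f|\mathbf 1_E]\le\tau u+\mathbb E(|f|-\tau)_+\le14D+103\,\eta u^{1/3}. \tag{3}
$$
The final bound holds trivially for $u>1$.

**Step 3: testing against $g$.** Let $f_0=f-\mathbb Ef$. Since $\mathbb E[\Delta\mid X]=(f_0-2Tf_0)(X)$, we have $\|f_0-2Tf_0\|_1\le D$. With $K=2^{30}$, telescoping gives
$$
\|f_0-KT^{30}f_0\|_1\le KD.
$$
Put $\phi=KT^{30}g$. The function $g$ has no part of degree zero or one. Hence $\mathbb E\phi=0$, $|\phi|\le K$ and $\|\phi\|_2\le1/K$. In particular, $\mu(|\phi|>s)\le(Ks)^{-2}$. By (3),
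$$
\begin{aligned}
\eta=\mathbb E[f_0g]&\le KD+\mathbb E[f\phi]
\le KD+\int_0^K\mathbb E\big[|f|\mathbf 1_{\{|\phi|>s\}}\big]\,ds\\
&\le15KD+309\,\eta K^{-1/3}.
\end{aligned}
$$
As $309/1024<1/2$, we conclude that $\eta\le30KD\le2^{35}D$. ∎

## B PROOFS OF THE STABILITY THEOREMS AND THE RISK BOUND

### B.1 Proof of Theorem 1

Assume first that the alphabets are finite. Let $\eta(P)$ be the minimum of $\|P-\mu\|_1=2d_{\rm TV}(P,\mu)$ over product laws $\mu$.

**A local inequality.** We claim that there are absolute constants $c_1,C_1>0$ such that
$$
\max\{\epsilon,\eta(P)\}\le c_1\quad\Longrightarrow\quad\eta(P)\le C_1\big(\epsilon+\eta(P)^2\big). \tag{4}
$$
Choose a product law $\mu$ of full support with $s=\|P-\mu\|_1\le2c_1$ arbitrarily close to $\eta(P)$. Let $f=dP/d\mu$ and $f_A=\mathbb E_\mu[f\mid X_A]$. The hypothesis says that $\|f-f_Af_{A^c}\|_1\le2\epsilon$. By independence under $\mu$,
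$$
\|(f_A-1)(f_{A^c}-1)\|_1\le s^2.
$$
Thus $f$ is within $2\epsilon+s^2$ of $f_A+f_{A^c}-1$, whose four-point difference vanishes for this $A$. Hence $D(f)\le4(2\epsilon+s^2)$.

Apply Lemma 1 and shift the approximation to have mean one, which at most doubles the error. We obtain centered functions $\ell_i(x_i)$ with
$$
\Big\|f-1-\sum_i\ell_i\Big\|_1\le\zeta:=2^{38}(2\epsilon+s^2).
$$
Put $\sigma=\|\sum_i\ell_i\|_1\le s+\zeta$. By Jensen's inequality, the sum of the $\ell_i$ over any subset has norm at most $\sigma$.

Let $e_k$ be the $k$-th elementary symmetric polynomial in the $\ell_i$. We bound it by a standard decoupling device. Color the indices independently and uniformly with $k$ colors. A given $k$-set receives all colors with probability $k!/k^k$, so
$$
e_k=\frac{k^k}{k!}\,\mathbb E_{\rm colors}\prod_{j=1}^k\ \sum_{i\text{ of color }j}\ell_i .
$$
For each coloring the factors are independent under $\mu$. Therefore $\|e_k\|_1\le(e\sigma)^k$. If $c_1$ is small enough, then $\zeta\le1$ and $e\sigma\le1/2$, and summing over $k\ge2$ gives
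$$
\Big\|f-\prod_i(1+\ell_i)\Big\|_1\le\zeta+2e^2\sigma^2.
$$
Since $f\ge0$, the same bound holds for $F=\prod_i|1+\ell_i|$ in place of the product. We have $\mathbb EF\ge1$, and $F/\mathbb EF$ is the density of a product law. Moreover,
$$
\|F-F/\mathbb EF\|_1=|\mathbb EF-1|\le\|f-F\|_1.
$$
Consequently $\eta(P)\le2\zeta+4e^2(s+\zeta)^2\le C_1(\epsilon+s^2)$. Letting $s\to\eta(P)$ proves (4).

**Removing the smallness assumption.** Decrease $c_1$ so that $c_1\le1$ and $C_1c_1\le1/2$. The conclusion of (4) then implies $\eta(P)\le2C_1\epsilon$.

Put $C_0=(2C_1+2)/c_1$. The theorem is trivial if $C_0\epsilon>1$, so assume $(2C_1+2)\epsilon\le c_1$. Let $\eta_k=\eta(P_{[k]})$. Marginals inherit the hypothesis, and
$$
\eta_1=0,\qquad\eta_{k+1}\le\eta_k+2\epsilon.
$$
If $\eta_k\le2C_1\epsilon$, then $\eta_{k+1}\le c_1$, and (4) improves this to $\eta_{k+1}\le2C_1\epsilon$. Induction completes the finite case.

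**General alphabets.** Identify each space with a Borel subset of $\{0,1\}^{\mathbb N}$. Keeping only the first $k$ digits of each coordinate preserves the hypothesis. Apply the finite case and pad with zeros to obtain product laws $\mu^{(k)}$.

By compactness, a subsequence converges weakly to a product law $\mu$. Every event $E$ depending on finitely many digits is both open and closed, so $|P(E)-\mu(E)|\le C_0\epsilon$. These events form a generating algebra, and the bound extends to all Borel events. Finally, in each coordinate, map points outside the original space to a fixed point inside it. This preserves $P$ and product structure, and does not increase the distance. ∎

### B.2 Proof of Theorem 2

Put $\epsilon=\operatorname{def}_H(P)$ and $h=h(H)$. Every bipartition of the components of $H[V_j]$ is a separated pair. For each $j<h$, Theorem 1 therefore gives a law $\mu^j$ on $V_j$ under which these components are independent and
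$$
d_{\rm TV}(P_{V_j},\mu^j)\le C_0\epsilon.
$$

We define laws $Q^j$ on $V_j$ downward, starting from the trivial law $Q^h$. Draw $X_{V_{j+1}}$ from $Q^{j+1}$. Then, independently for each component $C$ of $H[V_j]$, draw $X_{C\setminus V_{j+1}}$ from its $\mu^j$-conditional law given $X_{C\cap V_{j+1}}$.

**Validity.** Suppose $Q^{j+1}$ is valid for $H[V_{j+1}]$. The sets $C\cap V_{j+1}$ then carry mutually independent variables, so the components $C$ are independent under $Q^j$. It remains to check a separated pair of nonempty sets inside one component. Neither set can contain a universal vertex of that component. Both therefore lie in $V_{j+1}$, where $Q^j$ has marginal $Q^{j+1}$. Thus $Q^j$ is valid.

**Distance.** The laws $Q^j$ and $\mu^j$ arise by applying the same kernel to their marginals on $V_{j+1}$. Hence
$$
\begin{aligned}
d_{\rm TV}(Q^j,P_{V_j})
&\le d_{\rm TV}(Q^{j+1},\mu^j_{V_{j+1}})+C_0\epsilon\\
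&\le d_{\rm TV}(Q^{j+1},P_{V_{j+1}})+2C_0\epsilon.
\end{aligned}
$$
Take $Q=Q^0$. ∎

### B.3 Proof of Corollary 1

The excess risk is at most one, so we may assume $\eta\le1/4$. Let $Q$ be given by Theorem 2. Fix $\theta$ and $\ell$, write $\tau=\tau_\ell$, and put $Z_v=\min\{X_v(\theta),\tau\}$ for $v\in D_\ell$. These variables are independent under $Q$.

We first bound their moments under $Q$. Let $S=\sum_vZ_v^q$ and $s=\mathbb E_QS$. Markov's inequality under $P$ gives
$$
Q(S\le4N_\ell)\ge3/4-\eta\ge1/2.
$$
Also $\operatorname{Var}_QS\le\tau^qs\le N_\ell s$, because $\Lambda\ge1$. If $s>8N_\ell$, Chebyshev's inequality would give $Q(S\le4N_\ell)\le4N_\ell/s<1/2$. Hence $s\le8N_\ell$.

Let $Z=\sum_vZ_v$. Its variance under $Q$ is at most $8N_\ell\tau^{2-q}=8\Lambda\tau^2$. Bernstein's inequality gives
$$
|Z-\mathbb E_QZ|\le5\tau\Lambda
$$
with $Q$-probability at least $1-2e^{-\Lambda}$. By maximal coupling and Hölder's inequality,
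$$
|\mathbb E_QZ-\mathbb E_PZ|\le\eta^{a_q}\big(\|Z\|_{L^q(Q)}+\|Z\|_{L^q(P)}\big)\le9N_\ell\eta^{a_q}.
$$
The truncation bias under $P$ is at most $N_\ell\tau^{1-q}=\tau\Lambda=N_\ell^{1/q}\Lambda^{a_q}$.

Take a union bound over $(\theta,\ell)$ under $Q$, and transfer the resulting single event to $P$. With probability at least $1-\delta-\eta$,
$$
\max_\theta|\widehat R(\theta)-R(\theta)|\le6(\Lambda/N_{{\rm eff},q})^{a_q}+9\eta^{a_q}.
$$
The excess risk of $\widehat\theta$ is at most twice this quantity. ∎

## C LOWER-BOUND PROOFS

In each construction, unused vertices carry the value zero, and finite alphabets are encoded as nonnegative losses. We may assume that a competing valid law $Q$ uses the same alphabets as $P$. Indeed, mapping stray values to a default at each vertex preserves validity and does not increase the distance to $P$.

**Proof of Theorem 3.** Choose a path $v_1v_2v_3v_4$ in $G$ for which $v_1v_3$ and $v_2v_4$ are nonedges. Let $S_1,S_2$ be independent uniform signs. Independently, draw
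$$
(U,W)=\begin{cases}
(1,1)\text{ or }(-1,-1)&\text{with probability }(1-\gamma)/2\text{ each},\\
(1,-1)&\text{with probability }\gamma.
\end{cases}
$$
Put $S_3=S_1U$ and $S_4=S_2W$, and give $v_i$ the loss $(1+S_i)/2$. Call this law $P_0$, and let $P=P_0^{\otimes n}$.

*The defect.* Relative to the uniform law, any three of the signs have density $1+\gamma s_1s_3$ or $1-\gamma s_2s_4$. Every proper subset of the signs thus has Kullback–Leibler divergence at most $\gamma^2$ from uniform.

Let $A,B$ be separated, and consider one observation. If all four vertices lie in $A\cup B$, connectivity puts them on one side, and they contribute no mutual information. Otherwise they contribute at most $\gamma^2$, since mutual information is at most the divergence from any product law. Summing over observations and applying Pinsker's inequality gives the defect bound.

*The distance.* A valid law on $nG$ is a product $\bigotimes_tQ_t$ over observations. Under each $Q_t$, the sign $S_1$ is independent of $S_3$, and $S_2$ is independent of $S_4$. Fix $t$ and put
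$$
u^2=\sum_x\big(\sqrt{P_0(x)}-\sqrt{Q_t(x)}\big)^2,\qquad F=\frac{S_1S_3-S_2S_4}2 .
$$
The signs are centered under $P_0$, so $|\mathbb E_{Q_t}S_i|\le2d_{\rm TV}(P_0,Q_t)\le2u$. The two independence relations give $|\mathbb E_{Q_t}F|\le4u^2$.

Under $P_0$, the function $F$ is the indicator of an event of probability $\gamma$, and $|F|\le1$ everywhere. Write
$$
Q_t-P_0=2\sqrt{P_0}\,(\sqrt{Q_t}-\sqrt{P_0})+(\sqrt{Q_t}-\sqrt{P_0})^2.
$$
Cauchy–Schwarz gives $|\mathbb E_{Q_t}F-\gamma|\le2u\sqrt\gamma+u^2$. Hence $\gamma\le5u^2+2u\sqrt\gamma$, which forces $u^2\ge\gamma/16$.

The affinity $\sum_x\sqrt{P_0(x)Q_t(x)}=1-u^2/2$ is therefore at most $1-\gamma/32$. Affinities multiply over products, and total variation is at least one minus the affinity. This proves the distance bound. ∎

**Proof of Theorem 4.** Apply Definition 2 to $H=2G$. Choose a vertex of $V_{h-1}$ in the first copy, and let $C_j$ be its component in $H[V_j]$, for $0\le j<h$. Let $u_j$ be universal in $C_j$.

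For $j\ge1$, the set $C_{j-1}\cap V_j$ is disconnected. Otherwise it would have a universal vertex, which would be universal in $C_{j-1}$ and would already have been deleted. We can therefore choose $w_j\in(C_{j-1}\cap V_j)\setminus C_j$. Choose $w_0$ in the second copy.

For $i>j$, both $u_i$ and $w_i$ lie in $C_j\cap V_{j+1}$. The vertex $w_j$ lies outside $C_j$ and has no neighbor in it. Thus the chosen vertices are distinct, and:

- $u_j$ is adjacent to $u_i$ and $w_i$ for all $i>j$;
- $u_j$ is not adjacent to $w_j$;
- the $w_j$ are pairwise nonadjacent.

Let $p=\min\{\epsilon/2,1/(16h)\}$. Set $X_{u_j}=X_{w_j}=\xi_j$, where the $\xi_j$ are independent Bernoulli$(p)$ variables. By the first property, a separated pair puts $u_j$ and $w_j$ on opposite sides for at most one $j$. The defect is thus at most $2p(1-p)\le\epsilon$.

Suppose a valid $Q$ satisfies $d_{\rm TV}(P,Q)\le hp/4$. Then $Q(X_{u_j}=1)\le5hp/4$, and the $Q$-probability that some $X_{w_j}$ equals one is at most $5hp/4<1/2$. The $X_{w_j}$ are independent under $Q$, so
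$$
\sum_jQ(X_{w_j}=1)\le-\log(1-5hp/4)\le5hp/2.
$$
Let $E$ be the event that $X_{u_j}=X_{w_j}=1$ for some $j$. By the second property,
$$
Q(E)\le\sum_jQ(X_{u_j}=1)\,Q(X_{w_j}=1)\le\tfrac{25}8(hp)^2<hp/4.
$$
But $P(E)=1-(1-p)^h>hp/2$, a contradiction. Hence $\operatorname{dist}_{2G}(P)\ge hp/4$. ∎

**Proof of Theorem 5.** Label the induced path $1,\dots,5$. Let $X_1,X_5$ be uniform in $\mathbb F_k$, and let $X_3$ be a uniform affine map $\mathbb F_k\to\mathbb F_k$, with all three independent. Set
$$
X_2=X_3(X_1),\qquad X_4=X_3(X_5).
$$

*The defect.* Up to order, the maximal separated pairs of nonempty subsets of the path are
$$
(\{1\},\{3,4,5\}),\quad(\{1,2,3\},\{5\}),\quad(\{3\},\{1,5\}),\quad(\{1,2\},\{4,5\}).
$$
The first three are exactly independent. For the last, each side is uniform on $\mathbb F_k^2$. Given distinct values of $X_1$ and $X_5$, the pair $(X_2,X_4)$ is uniform. The error is therefore at most $P(X_1=X_5)=1/k$.

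*The distance.* Let $Q$ be valid and put $\eta=d_{\rm TV}(P,Q)$. Write $\alpha_x=Q(X_1=x)$ and $\beta_x=Q(X_5=x)$. For $x$ with $\alpha_x\beta_x>0$, define
$$
\begin{aligned}
s_x&=Q(X_2\ne X_3(x)\mid X_1=x),\\
t_x&=Q(X_4\ne X_3(x)\mid X_5=x),\\
r_x&=\max_yQ(X_2=y\mid X_1=x).
\end{aligned}
$$
Condition on $X_1=X_5=x$, an event of probability $\alpha_x\beta_x>0$. By the first two separated pairs, the two mismatch probabilities are still $s_x$ and $t_x$. So $X_2=X_4$ with conditional probability at least $1-s_x-t_x$.

By the fourth separated pair, $X_2$ and $X_4$ are conditionally independent, and $X_2$ keeps its law given $X_1=x$. They therefore agree with conditional probability at most $r_x$. We conclude that
$$
1\le s_x+t_x+r_x. \tag{5}
$$

Mismatches have $P$-probability zero, so $\sum\alpha_xs_x\le\eta$ and $\sum\beta_xt_x\le\eta$. Under $P$, any function of $X_1$ equals $X_2$ with probability at most $1/k$, so $\sum\alpha_xr_x\le1/k+\eta$. Both $\alpha$ and $\beta$ are within $\eta$ of uniform, so $\sum\min\{\alpha_x,\beta_x\}\ge1-2\eta$.

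Multiplying (5) by $\min\{\alpha_x,\beta_x\}$ and summing gives $1-2\eta\le3\eta+1/k$. ∎

**Proof of Proposition 1.** Put $\epsilon=\operatorname{def}_H(P)$. If $H$ is a disjoint union of two graphs, make the two sides independent at cost $\epsilon$ and repair each side. If every edge between two sides is present, a law is valid exactly when both marginals are valid. We can then repair each marginal by maximal coupling, and the costs add. Every graph on two to four vertices other than $P_4$ has one of these two forms. Induction gives $\operatorname{dist}_H(P)\le(|V|-1)\epsilon$ for these graphs.

For the path $1,2,3,4$, replace the law of $(X_1,X_4)$ by $P_1\otimes P_4$, keeping the conditional law of $(X_2,X_3)$. This costs at most $\epsilon$. The new law of $(X_1,X_2,X_4)$ is within $2\epsilon$ of $P_{12}\otimes P_4$ and has the same marginal on $\{1,4\}$. Conditional maximal coupling thus attains $P_{12}\otimes P_4$ by changing $X_2$ alone, with probability at most $2\epsilon$. Likewise, changing $X_3$ alone attains $P_1\otimes P_{34}$. The resulting law is valid, and the total cost is at most $5\epsilon$. ∎

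**Proof of Proposition 2.** On the all-zero data set, the rule selects some candidate $\theta_0$ with probability at least $1/2$. Give the other candidate zero loss everywhere, and put $p=\epsilon/3$.

For part 1, let all losses of $\theta_0$ equal $p^{-1/q}$ with probability $p$, and zero otherwise. Its excess risk is $p^{a_q}$, and it is selected with probability at least $(1-p)/2\ge1/3$.

For part 2, let all losses of $\theta_0$ equal one with probability $1-p$, and zero otherwise. Its excess risk is $1-p\ge2/3$, and it is selected with probability at least $p/2$.

Both laws satisfy the moment bound. Each is within $p$ of a point mass, which is valid, so each has defect at most $3p=\epsilon$. ∎
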